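# BOUNDING THE NUMBER OF COPOSITIVE LIFTINGS FOR THE STABILITY NUMBER VIA THE LASSERRE RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Klerk and Pasechnik [*SIAM J. Optim.*, 12 (2002), pp. 875–892] showed that their copositive bounds give the stability number $\alpha$ of a graph, after rounding, within $\alpha^2$ liftings. Baek and Vargas recently proved that $\alpha-1$ liftings make the semidefinite bounds exact. We prove that $O(\sqrt{\tau\alpha})$ liftings make them exact, where $\tau\le\alpha$ is the first order at which Lasserre's bound equals $\alpha$. This improves on $\alpha-1$ whenever $\tau/\alpha$ is below an absolute constant. More generally, if Lasserre's bound of order $t$ has value $\lambda$, then the semidefinite copositive bound is at most $\lambda$ after $(\pi+\epsilon)\sqrt{t\lambda}+O_\epsilon(t)$ liftings. For graphs with $\tau\le t$, where $t\le\alpha$ exceeds an absolute constant, the order $\sqrt{t\alpha}$ is optimal in the worst case, even if rounding is allowed. As applications, $O(\sqrt\alpha)$ liftings suffice for $h$-perfect graphs and for graphs of bounded treewidth, and $O(\alpha^{3/4})$ suffice for planar graphs.

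**Key words.** stability number, copositive cone, semidefinite programming, sums of squares, Lasserre hierarchy, lifting

**AMS subject classifications.** 90C22, 90C23, 05C69, 41A10

## 1. Introduction

Several hierarchies of semidefinite programs (SDPs) converge to the stability number $\alpha(G)$ of a graph $G$. Those of Lovász and Schrijver [15] and of Lasserre [11] start from a formulation in 0–1 variables. De Klerk and Pasechnik [10] started from a copositive program. Building on work of Parrilo [19], they obtained linear programming bounds $\zeta^{(r)}(G)$ and stronger SDP bounds $\vartheta^{(r)}(G)$, where $r$ counts the liftings. Their main theorem [10, Theorem 4.1] says that both bounds round down to $\alpha(G)$ when $r\ge\alpha(G)^2$.

The linear case is settled: Peña, Vera, and Zuluaga [21] found the exact threshold $\alpha(G)^2-1$. In the semidefinite case, exactness at $r=\alpha(G)-1$ was conjectured in [10]. Gvozdenović and Laurent [8] proved it for $\alpha(G)\le8$, and Schweighofer and Vargas [23] proved finite convergence for all graphs. Baek and Vargas [2] have now proved the conjecture, and their bound is the best general one known to us.

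De Klerk and Pasechnik also asked how their scheme relates to that of Lovász and Schrijver. The closest result in this direction is that Lasserre's hierarchy, with nonnegativity constraints added, refines the copositive one [8].

In this paper we prove a converse. If Lasserre's bound of order $t$ equals $\lambda$, then
$$\vartheta^{(r)}(G)\le\lambda\qquad\text{for all } r\ge(\pi+\epsilon)\sqrt{t\lambda}+C_\epsilon t,$$
where $C_\epsilon$ depends only on $\epsilon>0$ (Theorem 4.1). There is no error term and no dependence on the number of nodes. In particular, if Lasserre's bound is exact at order $\tau$, then $O(\sqrt{\tau\alpha(G)})$ liftings give $\alpha(G)$ exactly. Hence $o(\alpha(G))$ liftings suffice on every family of graphs on which Lasserre's scheme, or the Lovász–Schrijver scheme, needs $o(\alpha(G))$ steps. When $\tau$ is comparable to $\alpha(G)$, our bound has the same order as that of [2] but a worse constant. We also prove a worst-case lower bound of matching order (Theorem 4.4).

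The proof has two parts. We first show that a certificate has to be valid only at vectors whose support is a stable set. We then substitute $\sin^2(\pi x_i/2)$ for the 0–1 variables in Lasserre's certificate, and replace the resulting trigonometric squares by polynomial ones. Analytic sums of squares have been used by Zhao and Gan [26] to bound degrees in terms of a positivity margin. Here there may be no margin, so the approximation error must vanish at the zeros of the polynomial being certified.

### 1.1. Preliminaries

**The copositive bounds.** Let $G=(V,E)$ have node set $V=\{1,\dots,n\}$ and adjacency matrix $A$, and let $e$ be the all-one vector. We write $z=x\circ x$ for the vector with entries $z_i=x_i^2$, and $z_T=\prod_{i\in T}z_i$ for $T\subseteq V$. The cone $\mathcal K_n^r$ consists of the symmetric matrices $Q$ for which $(e^\top z)^r z^\top Qz$ is a sum of squares of polynomials in $x$. Then
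$$\vartheta^{(r)}(G)=\min\{\lambda:\ \lambda(I+A)-ee^\top\in\mathcal K_n^r\}.\tag{1}$$
These numbers are nonincreasing in $r$ and are at least $\alpha(G)$ [10]. Every $\lambda\ge\vartheta^{(r)}(G)$ is feasible in (1), since $I+A$ has nonnegative entries. Let $\rho(G)$ be the least $r$ with $\vartheta^{(r)}(G)=\alpha(G)$.

**Lasserre's bounds.** For an integer $t\ge1$, let $\mathrm{las}^{(t)}(G)$ be the least $\lambda$ for which some vector $F$ of real polynomials of degree at most $t$ satisfies
$$\lambda-e^\top y=\|F(y)\|^2\quad\text{for every incidence vector } y \text{ of a stable set}.\tag{2}$$
This is the dual form of Lasserre's moment relaxation of order $t$. The minimum is attained and there is no duality gap. The bounds are nonincreasing in $t$, equal the Lovász number [14] for $t=1$, and equal $\alpha(G)$ for $t\ge\alpha(G)$; see [11, 12]. The *Lasserre rank* $\tau(G)$ is the least $t\ge1$ with $\mathrm{las}^{(t)}(G)=\alpha(G)$.

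**Sums of squares on a sphere.** Given $\lambda>0$, put $\mathbb S=\{x\in\mathbb R^n:\|x\|^2=\lambda\}$. Let $\Sigma_d$ be the convex cone of polynomials that agree on $\mathbb S$ with a sum of squares of polynomials of degree at most $d$. Note that $\Sigma_d\Sigma_{d'}\subseteq\Sigma_{d+d'}$. We call a polynomial *even* if it is even in each variable separately.

## 2. Reduction to vectors with stable support

Motzkin and Straus [17] moved weight along an edge to show that $z^\top(I+A)z$ has a minimizer on the simplex with stable support; see also [10, Lemma 2.3]. We show that a randomized version of this move preserves sums of squares and their degree.

Let $\mathcal P_d$ be the cone of forms $p(z)$ of degree $d$ for which $p(x\circ x)$ is a sum of squares. Averaging a square over all sign changes of $x$ gives a sum of terms $z_Tq(z)^2$, one for each parity pattern $T$ of the exponents. Thus $\mathcal P_d$ is generated by the forms $z_Tq(z)^2$ of degree $d$ (cf. [21]).

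Fix $i\ne j$. Let $z'$ and $z''$ arise from $z$ by replacing $(z_i,z_j)$ with $(z_i+z_j,0)$ and $(0,z_i+z_j)$, respectively. Define
$$\Pi_{ij}p(z)=\frac{z_i\,p(z')+z_j\,p(z'')}{z_i+z_j}.$$
Since $z_i+z_j$ divides $p(z')-p(z'')$, this linear operator maps forms of degree $d$ to forms of degree $d$.

**Lemma 2.1.** *One has $\Pi_{ij}\mathcal P_d\subseteq\mathcal P_d$.*

*Proof.* Let $p=z_Tq^2$. If $i,j\in T$, then $\Pi_{ij}p=0$. If $T$ contains exactly one of $i,j$, then $\Pi_{ij}p$ equals $z_Tq(z')^2$ or $z_Tq(z'')^2$. If $T$ contains neither, then
$$\Pi_{ij}p=z_T(\Pi_{ij}q)^2+z_Tz_iz_j\left(\frac{q(z')-q(z'')}{z_i+z_j}\right)^2.\qquad\square$$

**Theorem 2.2.** *Let $\lambda>0$ and $r\ge0$. Suppose that some $\sigma\in\Sigma_{r+2}$ satisfies*
$$\sigma(x)=\lambda-\sum_{i\in V}(2z_i-z_i^2)\tag{3}$$
*at every $x\in\mathbb S$ whose support is stable. Then $\vartheta^{(r)}(G)\le\lambda$.*

*Proof.* Sign changes preserve $\mathbb S$, supports, and the right-hand side of (3). After averaging over them, we may assume that $\sigma$ is a sum of terms $z_Tq(z)^2$ with $|T|+2\deg q\le r+2$. Homogenize with powers of $e^\top z/\lambda$, as in [9]. This gives a form $p\in\mathcal P_{r+2}$ with $p(x\circ x)=\sigma(x)$ on $\mathbb S$. Put
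$$f(z)=\lambda^{-r-1}(e^\top z)^r\,z^\top\bigl(\lambda(I+A)-ee^\top\bigr)z.$$
At the points of the simplex $\{z\ge0:e^\top z=\lambda\}$ with stable support, both $f$ and $p$ equal $\sum_i z_i^2-\lambda$.

Let $\Pi$ be the composition, in any order, of the operators $\Pi_{ij}$ with $\{i,j\}\in E$. For an edge $\{i,j\}$, the form $f$ is affine along the direction that moves weight from $j$ to $i$. Hence $\Pi_{ij}f=f$, and so $\Pi f=f$.

On the simplex, $\Pi_{ij}$ takes the expectation after a random move. The point $z$ goes to $z'$ or $z''$ with probabilities proportional to $z_i$ and $z_j$, and stays fixed if $z_i=z_j=0$. With probability one, this move makes $z_iz_j=0$ and does not enlarge the support. After one move for each edge, the support is therefore stable. It follows that $\Pi f=\Pi p$ on the simplex, and hence everywhere by homogeneity. Lemma 2.1 now gives $f=\Pi p\in\mathcal P_{r+2}$. $\square$

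*Remark* 2.1. In particular, the value of (1) does not change if the matrix entries on the edges are left free. This extends [10, Lemma 5.2] from $r=0$ to all $r$.

## 3. Approximations of trigonometric sums of squares

The results of this section do not involve the graph. We use the Markov–Lukács theorem [24] and classical interpolation formulas [4, 5]. The Chebyshev polynomial of degree $a$ is denoted by $\mathsf T_a$.

### 3.1. Polynomials in one or two affine functions

**Lemma 3.1.** *Let $M>0$, and let $\ell,\ell'$ be affine functions that map $\mathbb S$ into $[-M,M]$.*

(a) *If $p$ has degree at most $m$ and is nonnegative on $[-M,M]$, then $p(\ell)\in\Sigma_{\lfloor m/2\rfloor+1}$.*

(b) *If the real polynomial $h$ has total degree at most $2d$ and $|h|\le\gamma$ on $[-M,M]^2$, then $(4d+2)\gamma\pm h(\ell,\ell')\in\Sigma_{d+2}$.*

*Proof.* If $b+a^\top x\ge0$ on $\mathbb S$ and $a\neq0$, then $b\ge\sqrt\lambda\|a\|$, and on $\mathbb S$ we have
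$$b+a^\top x=\bigl(b-\sqrt\lambda\|a\|\bigr)+\frac{\|a\|}{2\sqrt\lambda}\Bigl\|x+\frac{\sqrt\lambda\,a}{\|a\|}\Bigr\|^2.$$
Thus $M\pm\ell\in\Sigma_1$. By the Markov–Lukács theorem, $p(u)=(M+u)p_1(u)+(M-u)p_2(u)$, where $p_1,p_2$ are sums of squares of polynomials of degree at most $\lfloor m/2\rfloor$. This proves (a).

For (b), write $h(u,v)=\sum_{a+b\le2d}h_{ab}\mathsf T_a(u/M)\mathsf T_b(v/M)$. Orthogonality gives $\sum h_{ab}^2\le4\gamma^2$. There are at most $(2d+1)^2$ terms, so $\sum|h_{ab}|\le(4d+2)\gamma$. For $X=\mathsf T_a(\ell/M)$ and $Y=\mathsf T_b(\ell'/M)$, part (a) gives
$$2(1\pm XY)=(1+X)(1\pm Y)+(1-X)(1\mp Y)\in\Sigma_{d+2}.$$
Summing with weights $|h_{ab}|$ and the appropriate signs proves (b). $\square$

### 3.2. A polynomial substitute for the exponential

Let $\chi(u)=\exp(\mathrm i\pi u)$.

**Lemma 3.2.** *For every $\epsilon>0$ there are $c>0$ and $K\ge10$ with the following property. Let $t\ge1$ and $r$ be integers, let $M\ge t$, and suppose that $r\ge(\pi+\epsilon)M+Kt$. Then there is a complex polynomial $P$ of degree at most $r$ such that*

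(i) *$P(-u)=\overline{P(u)}$ for real $u$;*

(ii) *$P-\chi$ and its first derivative vanish on $\frac12\mathbb Z\cap[-t,t]$;*

(iii) *$|(P-\chi)^{(j)}(u)|\le\exp(-cr)$ for $u\in[-M,M]$ and $0\le j\le8t$.*

*Proof.* Choose $\eta\in(0,1)$ so small that $\pi\sinh\eta\le(\pi+\epsilon/2)\eta'$, where $\eta'=\eta-\eta^2$. Put $N=r-9t\ge1$ and
$$\omega(u)=\mathsf T_N(u/M)\prod_{j=-2t}^{2t}(u-j/2)^2.$$
Let $P$ interpolate $\chi$ at the zeros of $\omega$, counted with multiplicity. Then $\deg P\le N+8t+1\le r$, and (ii) holds. The zeros are symmetric about $0$, so uniqueness of the interpolant gives (i).

Let $\Gamma_\eta$ be the ellipse $\{M\cos(\theta+\mathrm i\eta):\theta\in\mathbb R\}$. For $u$ on or inside $\Gamma_{\eta^2}$, Hermite's formula reads
$$\chi(u)-P(u)=\frac1{2\pi\mathrm i}\oint_{\Gamma_\eta}\frac{\omega(u)\,\chi(\xi)}{\omega(\xi)(\xi-u)}\,d\xi .$$
In this integral,
$$|\chi(\xi)|\le\exp(\pi M\sinh\eta),\qquad|\mathsf T_N(u/M)|\le\exp(N\eta^2),\qquad|\mathsf T_N(\xi/M)|\ge\sinh(N\eta).$$
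The sets $[-M,M]$, $\Gamma_{\eta^2}$, and $\Gamma_\eta$ lie in the disc of radius $2M$. Their mutual distances are at least $\kappa M$, where $\kappa\in(0,1)$ depends only on $\eta$. Each of the remaining $8t+2$ linear factors of $\omega$ therefore contributes at most $3/\kappa$ to $|\omega(u)/\omega(\xi)|$.

To pass to derivatives on $[-M,M]$, apply Cauchy's estimate on discs of radius $\kappa M$. For $j\le8t$ this costs a factor $j!/(\kappa M)^j\le(8/\kappa)^{8t}$. Hence there is a $K_1$, depending only on $\eta$, such that the left-hand side of (iii) is at most
$$\exp\bigl(K_1t+(\pi+\epsilon/2)\eta'M-\eta'r\bigr).$$
Let $b=(\pi+\epsilon/2)/(\pi+\epsilon)<1$. By assumption, $(\pi+\epsilon/2)M\le b(r-Kt)$. Thus (iii) holds with $c=(1-b)\eta'$ as soon as $K\ge K_1/(b\eta')$. $\square$

### 3.3. Certificates for the approximation error

In this subsection we assume $\lambda\ge t\ge1$ and put $M=\sqrt{t\lambda}+t$. We take $r$ and $P$ as in Lemma 3.2, so that $r\ge10t$, and we set
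$$\delta=\exp(-cr),\qquad\widetilde P(u)=P(u/2)^2.$$

For a real trigonometric polynomial $f(x)=\sum_{k\in\mathbb Z^n}\hat f(k)\chi(k^\top x)$, define
$$f^P(x)=\sum_k\hat f(k)P(k^\top x),$$
and define $f^{\widetilde P}$ in the same way. By (i), these are real polynomials, of degrees at most $r$ and $2r$. Both operations are linear in $f$, and both commute with the substitutions $x_i\mapsto-x_i$ and $x_i\mapsto0$.

Let $\varphi(u)=\sin^2(\pi u/2)$. For $W\subseteq V$ and $U\subseteq T\subseteq V$, put
$$\varphi_W(x)=\prod_{i\in W}\varphi(x_i),\qquad w_{U,T}(x)=\varphi_{T\setminus U}(x)\prod_{i\in U}\tfrac12\sin(\pi x_i).$$
Since $\varphi(u)^2+\frac14\sin^2(\pi u)=\varphi(u)$, we have
$$\sum_{U\subseteq S\cap T}w_{U,S}\,w_{U,T}=\varphi_{S\cup T}.\tag{4}$$
This is Parseval's identity for independent 0–1 variables with means $\varphi(x_i)$; see [18, Chapter 8]. The error in its polynomial version is
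$$R_{S,T}=\sum_{U\subseteq S\cap T}w^P_{U,S}\,w^P_{U,T}-\varphi^{\widetilde P}_{S\cup T}.\tag{5}$$

**Lemma 3.3.** *There is an absolute constant $B\geq1$ such that, whenever $|S|,|T|\le t$ and $W=S\cup T$,*
$$B^tr\delta\; z_W\sum_{i\in W}(1-z_i)^2\pm R_{S,T}\in\Sigma_{r+2}.$$

*Proof.* Write $R=R_{S,T}$.

*Step 1: the zeros of $R$.* Consider the real polynomial
$$\mathcal E(u,v)=\operatorname{Re}\bigl(P(u)P(v)-\widetilde P(u+v)\bigr),$$
of total degree at most $2r$. It would vanish identically if $P$ were replaced by $\chi$. By (ii), $\mathcal E$ and its gradient vanish at the integer points of $[-t,t]^2$. By (iii) and Leibniz's rule, a derivative of order $m\le8t$ of either product differs from its counterpart for $\chi$ by at most $((1+\delta)^2-1)\pi^m\le3\delta\pi^m$ on $[-M,M]^2$. Therefore
$$|\partial^\mu\mathcal E|\le6\pi^{8t}\delta\quad\text{on }[-M,M]^2\text{ for }|\mu|\le8t.\tag{6}$$

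Let $c_{kl}=\sum_{U\subseteq S\cap T}\hat w_{U,S}(k)\hat w_{U,T}(l)$. The Fourier coefficients of $w_{U,T}$ lie in $\mathrm i^{|U|}\mathbb R$, and their absolute values sum to at most $1$. So the $c_{kl}$ are real and $\sum|c_{kl}|\le2^t$. By (4), $\varphi_W=\sum c_{kl}\chi((k+l)^\top x)$, and hence
$$R(x)=\sum_{k,l}c_{kl}\,\mathcal E(k^\top x,l^\top x).\tag{7}$$
Here $k$ and $l$ lie in the set $\Omega$ of vectors in $\{0,\pm1\}^n$ with at most $t$ nonzero entries.

By (7), $R$ and its gradient vanish at $x=e$. By (5), $R$ is even, depends only on the variables in $W$, and vanishes when one of them is zero. Thus $R=z_W\bar R$, where $\bar R$ is an even polynomial in these variables that vanishes at $e$ together with its gradient. If $W=\emptyset$, then $R=0$ and we are done.

*Step 2: division.* Let $\mathcal R_m$ be the convex hull of the polynomials
$$\pm(\partial^\mu\mathcal E)\bigl(k^\top(a\circ x+b),\ l^\top(a\circ x+b)\bigr),\tag{8}$$
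where $|\mu|=m$, $k,l\in\Omega$, and $a,b\in\mathbb R^n$ satisfy $|a_i|+|b_i|\le1$ for all $i$. This set is compact and symmetric. It is closed under substitutions $x_i\mapsto a'x_i+b'$ with $|a'|+|b'|\le1$. The chain rule gives $\partial_i\mathcal R_m\subseteq2\mathcal R_{m+1}$. By (7), $R\in2^t\mathcal R_0$.

For an even polynomial $f$ and $s\in\{0,1\}$, let
$$D_{i,s}f=\frac{f-f|_{x_i=s}}{x_i^2-s^2}.$$
This is the second divided difference of $f$ in its $i$th variable at the nodes $s,-s,x_i$. By the Hermite–Genocchi formula, it is one half of an average of the polynomials obtained from $\partial_i^2f$ by replacing $x_i$ with convex combinations of $x_i,s,-s$. Hence $D_{i,s}$ maps even members of $\mathcal R_m$ to even members of $2\mathcal R_{m+2}$. In particular,
$$\bar R=\Bigl(\prod_{i\in W}D_{i,0}\Bigr)R\in2^{t+|W|}\mathcal R_{2|W|}.$$

Let $D_if$ be obtained from $D_{i,1}f$ by setting $x_j=1$ for all $j<i$. If $f$ is even and depends only on the variables in $W$, then telescoping gives $f=f(e)+\sum_{i\in W}(z_i-1)D_if$. Apply this to $\bar R$ and then to each $D_i\bar R$. The constants $\bar R(e)$ and $(D_i\bar R)(e)$ vanish by Step 1, so
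$$R=z_W\sum_{i,j\in W}(z_i-1)(z_j-1)h_{ij},\qquad h_{ij}=D_jD_i\bar R\in2^{3t+2}\mathcal R_{2|W|+4}.\tag{9}$$

*Step 3: the certificate.* On $\mathbb S$, both affine functions in (8) have absolute value at most $\sqrt{t\lambda}+t=M$. For $|\mu|=2|W|+4\le8t$, the polynomial $\partial^\mu\mathcal E$ has degree at most $2(r-|W|-2)$. Lemma 3.1(b) and (6) therefore give
$$\beta\pm h_{ij}\in\Sigma_{r-|W|},\qquad\text{where }\beta=2^{3t+2}\cdot24\,\pi^{8t}r\delta.$$
With $X=z_i-1$ and $Y=z_j-1$, it follows that
$$\tfrac\beta2(X^2+Y^2)\pm XYh_{ij}=\tfrac14(X+Y)^2(\beta\pm h_{ij})+\tfrac14(X-Y)^2(\beta\mp h_{ij})\in\Sigma_{r-|W|+2}.$$
Multiply by $z_W\in\Sigma_{|W|}$ and sum over $i,j\in W$. By (9),
$$|W|\beta\,z_W\sum_{i\in W}(1-z_i)^2\pm R\in\Sigma_{r+2}.$$
Finally, $|W|\beta\le2t\beta\le B^tr\delta$ for an absolute constant $B$. $\square$

The next lemma supplies the slack that will absorb these errors. Put $\tilde\varphi(u)=\frac12(1-\operatorname{Re}\widetilde P(u))$, so that $\varphi^{\widetilde P}_{\{i\}}(x)=\tilde\varphi(x_i)$.

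**Lemma 3.4.** *For $|u|\le\sqrt\lambda$ one has*
$$\tilde\varphi(u)-2u^2+u^4\ge\Bigl(\frac1{9\lambda}-3\delta\Bigr)u^2(1-u^2)^2.$$

*Proof.* We have $\varphi(u)-2u^2+u^4=(1-u^2)^2(1-g(u)^2)$, where
$$g(u)=\frac{\cos(\pi u/2)}{1-u^2}=\prod_{j\ge1}\Bigl(1-\frac{u^2}{(2j+1)^2}\Bigr).$$
For $|u|\le3$ the product gives $0\le g(u)\le1-u^2/9$. For $|u|\ge3$ the quotient gives $|g(u)|\le1/8$. Since $\lambda\ge1$ and $u^2\le\lambda$, both cases yield $1-g(u)^2\ge u^2/(9\lambda)$.

By (ii), $\tilde\varphi-\varphi$ has zeros of order at least two at $0$ and $\pm1$. By (iii) and Leibniz's rule, its sixth derivative has absolute value at most $\frac32\pi^6\delta$ on $[-M,M]$. The remainder formula for interpolation gives
$$|\tilde\varphi(u)-\varphi(u)|\le\frac{3\pi^6\delta}{2\cdot6!}\,u^2(1-u^2)^2\le3\delta\,u^2(1-u^2)^2.\qquad\square$$

## 4. Application to the stability number

### 4.1. An upper bound in terms of Lasserre's hierarchy

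The following theorem is the main result of the paper.

**Theorem 4.1.** *For every $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. Let $G$ be a graph, let $t\ge1$ be an integer, and let $\lambda=\mathrm{las}^{(t)}(G)$. Then*
$$\vartheta^{(r)}(G)\le\lambda\qquad\text{for every integer } r\ge(\pi+\epsilon)\sqrt{t\lambda}+C_\epsilon t.$$

*Proof.* If $t>\alpha(G)$, replacing $t$ by $\alpha(G)$ leaves $\lambda$ unchanged and weakens the condition on $r$. We may thus assume $t\le\alpha(G)\le\lambda$. We take $C_\epsilon\ge\pi+\epsilon+K$, so that section 3.3 applies. We will construct three members of $\Sigma_{r+2}$ whose sum satisfies (3).

Let $F$ satisfy (2). We may write $F(y)=\sum_T y_Tv_T$ with vectors $v_T$. In this proof, $S$ and $T$ range over the stable sets of size at most $t$. Since $\|F\|\le\sqrt\lambda$ at all incidence vectors of stable sets, Möbius inversion gives
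$$\|v_T\|\le2^t\sqrt\lambda.\tag{10}$$
Put $a_W=\sum_{S\cup T=W}v_S^\top v_T$. By (2), $\sum_{W\subseteq Y}a_W=\lambda-|Y|$ for every stable set $Y$. Hence $a_\emptyset=\lambda$, $a_{\{i\}}=-1$, and $a_W=0$ for every other stable set $W$.

*The main term.* Define
$$\sigma_1=\sum_{U}\Bigl\|\sum_{T\supseteq U}w^P_{U,T}\,v_T\Bigr\|^2\in\Sigma_r,\qquad R=\sum_{S,T}v_S^\top v_T\,R_{S,T}.$$
By (5), $\sigma_1=\sum_Wa_W\varphi_W^{\widetilde P}+R$. We have $\varphi_\emptyset^{\widetilde P}=\widetilde P(0)=1$, and $\varphi_W^{\widetilde P}(x)=0$ unless $W$ is contained in the support of $x$. Therefore
$$\sigma_1(x)=\lambda-\sum_i\tilde\varphi(x_i)+R(x)\quad\text{whenever } x\text{ has stable support}.\tag{11}$$

*The error term.* Each set $W$ arises as $S\cup T$ in at most $3^{2t}$ ways. Lemma 3.3 and (10) thus give
$$(36B)^t\lambda r\delta\sum_{i}z_i(1-z_i)^2\sum_{W\ni i,\ |W|\le2t}z_{W\setminus\{i\}}\;-\;R\ \in\ \Sigma_{r+2}.$$
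The inner sum is bounded coefficientwise by $\sum_{j<2t}(e^\top z)^j/j!$. Replacing it by this polynomial adds only squares of polynomials of degree at most $2t+2\le r+2$ in $x$. On $\mathbb S$, the replacement is the constant
$$\sum_{j<2t}\frac{\lambda^j}{j!}\le\Bigl(\frac\lambda t\Bigr)^{2t}\sum_{j<2t}\frac{t^j}{j!}\le3^t\Bigl(\frac\lambda t\Bigr)^{2t}.$$
Consequently,
$$\sigma_2:=\delta'\sum_iz_i(1-z_i)^2-R\in\Sigma_{r+2},\qquad\text{where }\delta'=(108B)^t\lambda\Bigl(\frac\lambda t\Bigr)^{2t}r\delta.$$

*The slack.* Put $s=r/t\ge C_\epsilon$. Since $r\ge\sqrt{t\lambda}$, we have $\lambda\le s^2t$. Using $t^3\le8^t$, we obtain
$$9\lambda(\delta'+3\delta)\le18\lambda\delta'\le18(108B)^t\,t^3s^{4t+5}\exp(-cst)\le\bigl(B's^9\exp(-cs)\bigr)^t$$
for an absolute constant $B'$. Choose $C_\epsilon$ so large that $B's^9\exp(-cs)\le1$ for all $s\ge C_\epsilon$. Then $\delta'\le1/(9\lambda)-3\delta$. By Lemma 3.4, the polynomial
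$$p(u)=\tilde\varphi(u)-2u^2+u^4-\delta'u^2(1-u^2)^2$$
is nonnegative on $[-\sqrt\lambda,\sqrt\lambda]$. Its degree is at most $2r$, so $\sigma_3:=\sum_ip(x_i)\in\Sigma_{r+1}$ by Lemma 3.1(a).

By (11), the polynomial $\sigma_1+\sigma_2+\sigma_3\in\Sigma_{r+2}$ satisfies (3) at all $x\in\mathbb S$ with stable support. Theorem 2.2 completes the proof. $\square$

**Corollary 4.2.** *For every graph $G$ and every $\epsilon>0$,*
$$\rho(G)\le(\pi+\epsilon)\sqrt{\tau(G)\alpha(G)}+(C_\epsilon+1)\tau(G).$$
*Moreover, there is an absolute constant $C$ such that*
$$\rho(G)\le C\sqrt{\tau(G)\alpha(G)},$$
*and such that $\vartheta^{(r)}(G)\le\mathrm{las}^{(t)}(G)$ whenever $r\ge C\sqrt{t\,\mathrm{las}^{(t)}(G)}$.*

*Proof.* For the first claim, take $t=\tau(G)$ and round the threshold in Theorem 4.1 up. For the other two, take $\epsilon=1$. We may again assume $t\le\alpha(G)$, and then $t\le\sqrt{t\,\mathrm{las}^{(t)}(G)}$. $\square$

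*Remark* 4.1. Since $\tau(G)\le\alpha(G)$, this bound is $O(\alpha(G))$ for all graphs. It is smaller than the bound $\alpha(G)-1$ of [2] whenever $\tau(G)/\alpha(G)$ is below an absolute constant. Our proof does not use [2]. The constants are effective, but we have not optimized them.

*Remark* 4.2. The order $\sqrt{t\lambda}$ was suggested by the cost of finding $t$ marked items among $\lambda$ by quantum search [3].

### 4.2. A matching lower bound

Laurent and Vargas [13] showed that adding isolated nodes can increase $\rho(G)$. We add isolated nodes to a graph that is hard for Lasserre's hierarchy. That graph comes from the following result, in which polynomials are regarded as functions on $\{\pm1\}^N$.

**Theorem 4.3** (Grigoriev [7], Schoenebeck [22]). *There are an integer $\Delta\ge1$ and a constant $\gamma\in(0,1)$ such that the following holds for all sufficiently large $N$. There is a system of $k=\Delta N$ equations $s_is_js_l=b$, each with three distinct variables and $b\in\{\pm1\}$, of which every $s\in\{\pm1\}^N$ violates at least $k/4$. Moreover, there is a linear functional $L$ on the polynomials of degree at most $\gamma N$ such that*

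- *$L(1)=1$;*
- *$L(p^2)\ge0$ if $2\deg p\le\gamma N$;*
- *$L((s_is_js_l-b)p)=0$ for each equation, if $\deg p+3\le\gamma N$.*

We combine this with Bernstein's inequality and a localizing factor, a technique familiar from lower bounds on approximate degree [20].

**Theorem 4.4.** *There are absolute constants $c_0>0$ and $t_0$ with the following property. For all integers $a\ge t\ge t_0$, there is a graph $G$ with at most $t$ nonisolated nodes, $\tau(G)\le t$, and $\alpha(G)=a$, such that*
$$\vartheta^{(r)}(G)>a+1\qquad\text{for all } r\le c_0\sqrt{ta}.$$

*Proof.* Apply Theorem 4.3 with $N=\lfloor t/(4\Delta)\rfloor$, which is large if $t_0$ is. Then $4k\le t\le8\Delta N$. Put $d=\lfloor\gamma N/4\rfloor\ge\gamma N/8$. Restrict $L$ to degree at most $4d$, and extend it by zero to the multilinear monomials of larger degree. A monomial of degree at most $4d$ is a product $pp'$ of two monomials of degree at most $2d$, and $L((p\pm p')^2)\ge0$ gives $|L(pp')|\le1$. Hence
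$$|L(f)|\le2^N\max_s|f(s)|\quad\text{for every } f:\{\pm1\}^N\to\mathbb R.\tag{12}$$

*The graph.* Let $H$ be the conflict graph of the system [6, 22]. Its $4k$ nodes are the pairs consisting of an equation and a satisfying assignment of its three variables. Two nodes are adjacent if they disagree on a variable. A stable set extends to a global assignment, so $\alpha(H)\le3k/4$.

Let $G$ consist of $H$ and $m=a-\alpha(H)\ge3k$ isolated nodes. Then $\alpha(G)=a$. Adding the squares $(1-y_i)^2$ for the isolated nodes to a certificate (2) for $H$ shows that $\tau(G)\le\tau(H)\le t$.

Put $\nu=m+k\ge a+k/4\ge a+2$. Suppose that $\vartheta^{(r)}(G)\le a+1$ for some $r\le c_0\sqrt{ta}$. Then $\nu-1$ is feasible in (1). So there is a vector $q$ of forms of degree $r+2$ with
$$\|q(x)\|^2=\nu\bigl((\nu-1)\,z^\top(I+A)z-1\bigr)\quad\text{for }\|x\|=1.$$

*Test points.* Given $s$, let $y(s)\in\{0,1\}^{4k}$ select, for each equation, the unique node that agrees with $s$ on the first two variables. Each $y_u$ has degree at most $2$ in $s$, and $e^\top y=k$.

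If $u$ belongs to the equation $s_is_js_l=b$, then $y'_u=y_u(1+bs_is_js_l)/2$ indicates agreement on all three variables. For adjacent $u,v$ we have $y'_uy'_v=0$, and so
$$y_uy_v=(y_u-y'_u)y_v+y'_u(y_v-y'_v).$$
Both terms are multiples of equations, of degree at most $8$. Thus $L(y_uy_v)=0$.

Consider the unit vectors
$$x(\theta,s)=\Bigl(\frac{\sin\theta}{\sqrt k}\,y(s),\ \frac{\cos\theta}{\sqrt m}\,e\Bigr).$$
If $A_H$ is the adjacency matrix of $H$, then at these points
$$z^\top(I+A)z=\frac{\sin^4\theta}{k^2}\,y^\top(I+A_H)y+\frac{\cos^4\theta}m.$$
The function $y^\top(I+A_H)y$ is at most $k^2$, and $L$ maps it to $k$. Let $\theta_0=\arcsin\sqrt{k/\nu}$, so that $\theta_0\le2\sqrt{k/\nu}\le1$. We obtain
$$\|q(x(\theta,s))\|^2\le\nu^2\sin^4\theta+2k,\qquad L\bigl(\|q(x(\theta_0,\cdot))\|^2\bigr)=-1.\tag{13}$$

*Localization.* Let $j=\lfloor1/\theta_0\rfloor\ge1/(2\theta_0)$ and $\Phi(\theta)=\bigl(\sin(j\theta)/(j\sin\theta)\bigr)^2$. This is a trigonometric polynomial of degree $2j-2$, and
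$$0\le\Phi\le1,\qquad\Phi^2\sin^4\theta\le j^{-4}\le256k^2/\nu^2,\qquad\Phi(\theta_0)^2\ge(\sin1)^4>\tfrac12.$$
The vector $Q(\theta,s)=\Phi(\theta)q(x(\theta,s))$ is a trigonometric polynomial in $\theta$ of degree at most $r+2j$. By (13),
$$\|Q(\theta,s)\|\le17k,\qquad L\bigl(\|Q(\theta_0,\cdot)\|^2\bigr)<-\tfrac12.\tag{14}$$

*Truncation.* Let $Q_0(s)$ be the Taylor polynomial of $Q(\cdot,s)$ at $0$ of degree $d-1$, evaluated at $\theta_0$. In $Q$, each factor $y_u$ comes with a factor $\sin\theta$. Hence $Q_0$ has degree at most $2d$ in $s$, and $L(\|Q_0\|^2)\ge0$.

Bernstein's inequality [5] says that differentiation multiplies the maximum norm of a trigonometric polynomial by at most its degree. Applying it to the inner products of $Q$ with unit vectors gives
$$\|Q(\theta_0,s)-Q_0(s)\|\le17k\eta,\qquad\eta=\frac{((r+2j)\theta_0)^d}{d!}\le\Bigl(\frac{3(r\theta_0+2)}d\Bigr)^d.$$
Now $r\theta_0\le2c_0\sqrt{tk}\le c_0t\le8c_0\Delta N$. If $c_0$ is small enough and $t_0$ is large enough, then $3(r\theta_0+2)/d\le2^{-16/\gamma}$, and so $\eta\le4^{-N}$. By (12) and (14),
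$$\tfrac12<L\bigl(\|Q_0\|^2-\|Q(\theta_0,\cdot)\|^2\bigr)\le2^N\cdot3(17k)^2\eta\le867\,\Delta^2N^2\,2^{-N}.$$
This is false for large $N$. $\square$

Corollary 4.2 and Theorem 4.4 determine the worst case up to a constant factor. For $t_0\le t\le a$, the largest number of liftings needed by a graph with $\alpha(G)=a$ and $\tau(G)\le t$ is $\Theta(\sqrt{ta})$, with or without rounding.

## 5. Graphs that need few liftings

We first give a link with the Lovász–Schrijver scheme, as asked for in [10, section 6]. Let $\lambda_k(G)$ be the maximum of $e^\top y$ after $k$ applications of the semidefinite operator $N_+$ of [15] to the polytope $\{y\in[0,1]^n:y_i+y_j\le1\text{ for }\{i,j\}\in E\}$. Recall that $G$ is *$h$-perfect* if the nonnegativity, clique, and odd cycle inequalities describe its stable set polytope.

**Corollary 5.1.** *For every graph $G$ and every $k\ge0$, one has $\vartheta^{(r)}(G)\le\lambda_k(G)$ whenever $r\ge C\sqrt{(k+1)\lambda_k(G)}$. For $h$-perfect graphs,*
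$$\rho(G)\le(\pi\sqrt2+o(1))\sqrt{\alpha(G)}\qquad\text{as }\alpha(G)\to\infty.$$

*Proof.* Laurent [12] proved that $\mathrm{las}^{(k+1)}(G)\le\lambda_k(G)$. The clique and odd cycle inequalities hold after one application of $N_+$ [15], so $\tau(G)\le2$ for $h$-perfect graphs. Both claims now follow from Corollary 4.2. $\square$

Next we use a standard branching argument. Let $\tau^*(G)$ be the largest Lasserre rank of an induced subgraph of $G$, with the value $1$ for the graph without nodes.

**Lemma 5.2.** *For every node $v$, one has $\tau^*(G)\le\tau^*(G-v)+1$. For a disjoint union, $\tau^*$ is the maximum of its values on the parts. For a perfect graph, $\tau^*=1$.*

*Proof.* Let $H$ be an induced subgraph containing $v$. Put $H_0=H-v$, and obtain $H_1$ from $H_0$ by deleting the neighbors of $v$. At incidence vectors of stable sets of $H$,
$$\alpha(H)-e^\top y=(1-y_v)^2\Bigl(\alpha(H)-\sum_{i\in H_0}y_i\Bigr)+y_v^2\Bigl(\alpha(H)-1-\sum_{i\in H_1}y_i\Bigr).$$
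Since $\alpha(H_0)\le\alpha(H)$ and $\alpha(H_1)\le\alpha(H)-1$, both brackets have certificates (2) of degree at most $\tau^*(G-v)$. This proves the first claim. For disjoint unions, add the certificates of the parts. For perfect graphs, the Lovász number of every induced subgraph equals its stability number [14]. $\square$

**Corollary 5.3.**

(a) *If $G$ becomes perfect after the deletion of $k$ nodes, then $\rho(G)\le C\sqrt{(k+1)\alpha(G)}$.*

(b) *If $G$ has treewidth at most $k$, then $\rho(G)\le C\sqrt{(k+1)\alpha(G)}$.*

(c) *If $G$ has no $K_h$ minor, then $\rho(G)=O_h(\alpha(G)^{3/4})$. In particular, $\rho(G)=O(\alpha(G)^{3/4})$ for planar graphs.*

*Proof.* In each case we bound $\tau(G)$ and apply Corollary 4.2. In (a), Lemma 5.2 gives $\tau(G)\le k+1$.

For (b) we use the junction tree argument of [25]. A feasible solution of the moment relaxation of order $k+1$ defines a probability distribution on the stable subsets of each bag of a tree decomposition. These distributions agree on intersections. Gluing them along the tree gives a distribution on the stable sets of $G$ with the same node marginals. Hence $\tau(G)\le k+1$.

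For (c), a graph on $n$ nodes with no $K_h$ minor has a set of $O_h(\sqrt n)$ nodes whose deletion leaves components of size at most $2n/3$ [1]. Applying Lemma 5.2 recursively gives $\tau^*(G)=O_h(\sqrt n)$. All subgraphs of $G$ have average degree $O_h(1)$ [16], so $G$ has chromatic number $O_h(1)$ and $n=O_h(\alpha(G))$. Thus $\tau(G)=O_h(\sqrt{\alpha(G)})$. $\square$

*Remark* 5.1. The graphs of Theorem 4.4 satisfy the hypotheses of (a) and (b) with $k=t$. These two bounds therefore have optimal order for $t_0\le k\le\alpha(G)$.

## 6. Conclusions and open problems

We have converted a Lasserre certificate of order $t$ for the bound $\lambda$ into a copositive certificate for the same bound with $O(\sqrt{t\lambda})$ liftings. The $\alpha(G)^2$ liftings of [10], which were reduced to $\alpha(G)-1$ in [2], can therefore be replaced in the semidefinite scheme by
$$\min\bigl\{\alpha(G)-1,\ C\sqrt{\tau(G)\alpha(G)}\bigr\}.$$
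Theorem 4.4 shows that the dependence on these two parameters has the right order in the worst case.

Two quantitative questions remain. We do not know whether the leading constant $\pi$ in Theorem 4.1 is optimal, and we have no matching lower bound for the exponent $3/4$ for planar graphs.
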